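# The slowest convergence of products of random probability matrices with independent identically distributed rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how slowly a product of independent identically distributed (i.i.d.) $D\times D$ probability matrices with i.i.d. rows can approach rank one. For every row distribution, the almost sure decay rate $\lambda_k$ of the $k$-th nontrivial mode is at least $(k+1)/(2D)$. For symmetric Dirichlet rows with total parameter $\theta\le1$, we prove that $\lambda_k$ is of order $\theta+k^2/(\theta D^2)$ for all $1\le k\le D/2$. The least possible order of $\lambda_k$ in this range is therefore $k/D$. We also consider rows made by normalizing independent weights $\exp(U^{-\kappa})$, with $U$ uniform in $[0,1]$ and $\kappa>0$ fixed. For large $D$, the convergence rate $\lambda_1$ is then of order $D^{-\kappa}+D^{\kappa-2}$. A fixed weight distribution can thus make the rate tend to zero, and the weights $e^{1/U}$ attain the least possible order $1/D$.

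**Key words:** random probability matrix, product, Lyapunov spectrum, Dirichlet distribution

**PACS:** 02.10, 02.50, 05.20

&nbsp;

Products of random probability matrices describe Markov chains in a fluctuating environment and repeated averaging in random networks. Under mild conditions their rows become equal, and one may then ask for the distribution of the common row and for the speed of convergence. The distribution is known explicitly for a large class of Dirichlet matrices [1,2]. The speed is a Lyapunov exponent [3], which also governs random walks on partitions [4] and consensus algorithms [5]. Much less is known about its dependence on the order $D$ of the matrices.

Wang [6] computed the rate $3/2$ for $D=2$ and uniform elements. For rows made of normalized uniform weights, he found numerically that the rate grows with $D$, and he attributed this to the growing number of decay channels. Innocentini and Novaes [7] saw the same growth in simulations with Dirichlet matrices. The mean square decay gives a rigorous lower bound on the rate [8], but a bound of this kind cannot show that a product converges slowly. Exact or asymptotic exponents are known for Gaussian matrices [9], for matrices with light-tailed centered elements [10], and for a Gaussian consensus model [11]. These matrices are dense and have elements of both signs. The slow products constructed below are instead close to products of random mappings.

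Let $T_1,T_2,\dots$ be independent $D\times D$ matrices, $D\ge 2$, all of whose rows are independent copies of a random probability vector $p=(p_1,\dots,p_D)$. Put $A(t)=T_t\cdots T_1$. For $0\le k\le D-1$, the $(k+1)$-th largest singular value of $A(t)$ decays almost surely at a nonrandom exponential rate $\lambda_k$, where $0=\lambda_0\le\lambda_1\le\dots\le\lambda_{D-1}\le\infty$. The Furstenberg–Kesten theorem [3], applied to exterior powers, gives

$$
\Lambda_k\equiv\lambda_1+\dots+\lambda_k=-\lim_{t\to\infty}\frac1t\,\mathbb E\ln\|\wedge^{k+1}A(t)\| . \tag{1}
$$

The right product $T_1\cdots T_t$ has the same exponents. The largest $2\times2$ minor of a probability matrix is comparable, up to factors depending on $D$, with the largest difference of two rows. Hence $\lambda_1$ is the almost sure rate at which the rows merge, the quantity computed in [6] for $D=2$.

In this paper we find the least possible order of $\lambda_k$ for $k\le D/2$, and of $\Lambda_k$ for every $k$. Proposition 1 gives lower bounds by moment calculations. Proposition 2, the main step, gives an upper bound for rows that usually have one dominant element. Propositions 3 and 4 show that the two bounds match for two explicit families. We write $|\cdot|$ for the Euclidean norm, and $a\asymp b$ when $a/b$ lies between two positive constants. The letters $c$ and $C$ denote positive constants that may change from line to line.

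**Proposition 1:** *For every distribution of $p$, every $1\le k\le D-1$ and every $0<s\le1$,*

$$
\Lambda_k\ge\frac{k+1}{s}\Big(\frac{k}{2D}-\ln\mathbb E\sum_jp_j^s\Big),\qquad
\lambda_1\ge-\frac12\ln\Big(\mathbb E|p|^2-\frac1D\Big). \tag{2}
$$

*In particular, $\Lambda_k\ge k(k+1)/(2D)$ and $\lambda_k\ge(k+1)/(2D)$.*

The case $D=2$ shows what kind of extremal problem this is. There $\lambda_1=-\mathbb E\ln|x-x'|$, where $x$ and $x'$ are independent copies of $p_1$. This is the logarithmic energy of a measure on $[0,1]$. Its minimum is $\ln4$, attained by the arcsine distribution [12]. So the value $3/2$ can be lowered to $1.386\ldots$ and no further. For $D>2$ the problem no longer reduces to a product of numbers.

To prove Proposition 1, put $d=k+1$. Fix $d$ rows of $A(t)$, and let $M_t$ be the expected sum of the $s$-th powers of the absolute values of their $d\times d$ minors. For $t\ge1$ the rows of $A(t)$ are exchangeable, so $M_t$ does not depend on the rows chosen. Expand the minors of $T_{t+1}A(t)$ by multilinearity and use $|a+b|^s\le|a|^s+|b|^s$. With $b_j=\mathbb Ep_j^s$, Maclaurin's inequality gives

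$$
M_{t+1}\le M_t\sum_{j_1,\dots,j_d\ \mathrm{distinct}}b_{j_1}\cdots b_{j_d}
\le M_t\Big(\sum_jb_j\Big)^{d}\prod_{i=1}^k\Big(1-\frac iD\Big).
$$

The last product, familiar as an eigenvalue of the Wright–Fisher chain [13], is at most $e^{-kd/(2D)}$. Jensen's inequality and (1) give the first bound in (2). The last assertions follow from $s=1$ and $\lambda_k\ge\Lambda_k/k$.

For the second bound, let $z$ be a column of $A(t)$ and let $p,p'$ be two rows of $T_{t+1}$. Since $z$ is exchangeable and the elements of $p-p'$ sum to zero,

$$
\mathbb E\big((p-p')\cdot z\big)^2=\tfrac12\mathbb E|p-p'|^2\;\mathbb E(z_1-z_2)^2 .
$$

Here $\frac12\mathbb E|p-p'|^2=\mathbb E|p|^2-|\mathbb Ep|^2\le\mathbb E|p|^2-1/D$. Jensen's inequality completes the proof. ∎

We will use (2) in the following form. Let $K\ge1$ and $0<\theta\le1$, and put $s=4K\theta D/k$. Suppose that

$$
\mathbb E|p|^2-\frac1D\le1-\frac\theta K,\qquad\text{and}\qquad \mathbb E\sum_jp_j^s\le1+\frac{K\theta}{s}\quad\text{if } s\le1 . \tag{3}
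$$

Then $\lambda_k\ge\lambda_1\ge\theta/(2K)$. If $s\le1$, we also get $\lambda_k\ge\Lambda_k/k\ge k^2/(16K\theta D^2)$. If $s>1$, then $k^2/(\theta D^2)<16K^2\theta$. In both cases, with $c$ depending only on $K$,

$$
\lambda_k\ge c\Big(\theta+\frac{k^2}{\theta D^2}\Big). \tag{4}
$$

Moments alone do not tell us whether these bounds are sharp. If $p$ is a uniformly chosen coordinate vector, the mean distance between two rows of $A(t)$ decays like $(1-1/D)^t$. Yet the rows coincide after a finite time, so $\lambda_1=\infty$. To prevent this collapse, we let each row leak a little of its mass, with the size of the leak spread over many orders of magnitude. The parameter $\theta$ below is roughly the probability of each order of magnitude.

**Proposition 2:** *Let $D\ge3$, $K\ge1$ and $0<\theta\le1$. Let $q$ be a random probability vector with $0<q_1<1$, and let $p$ be obtained from $q$ by an independent uniform permutation of the coordinates. Assume the following.*

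*(a) $\mathbb E\ln(1/q_1)\le K\theta$. Moreover, given $(q_2,\dots,q_D)/(1-q_1)$, the variable $\ln[(1-q_1)/q_1]$ has a density bounded by a random number $\Theta$ with $\mathbb E\Theta\le K\theta$.*

*(b) $\mathbb P(|q_2-q_3|\ge e^{-\ell})\ge\theta\ell/K$ whenever $K\le\ell\le1/\theta$.*

*(c) $\mathbb P\big(|p\cdot v|<e^{-\xi D^K/\theta}\big)\le\xi^{-1/K}$ for every unit vector $v$ and every $\xi\ge1$.*

*Then there are $c_0,C>0$, depending only on $K$, such that for integers $k\ge 1$,*

$$
\Lambda_k\le\frac{Ck^3}{\theta D^2}\qquad\text{if }\ \theta D\le k\le c_0D, \tag{5}
$$

$$
\lambda_k\le C\Big(\theta+\frac{k^2}{\theta D^2}\Big)\qquad\text{if }\ \theta\le \frac{c_0}4\ \text{ and }\ k\le \frac{c_0D}4. \tag{6}
$$

It is enough to prove (5). Indeed, for $k'=\max(k,\lceil\theta D\rceil)\le k+\theta D$ we have $\lambda_k\le\Lambda_{2k'}/k'$, and (6) follows.

The idea is to view the product as moving $D$ points in $\mathbb R^{k+1}$, and to follow the volume spanned by a sample of only $O(k)$ of them. Put

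$$
d=k+1,\qquad M=8\lceil2K+3\rceil,\qquad r=Md,\qquad m=4r+1,\qquad\varepsilon=2m/D .
$$

We take $c_0$ so small that $m\le D/2$. Then $\theta\le\varepsilon\le1$.

Let $Z$ be a $D\times d$ matrix with rows $z_1,\dots,z_D$, regarded as column vectors in $\mathbb R^d$. We call $\sum_jp_jz_j$, with $p$ independent of $Z$, an *offspring* of $Z$. By (c), any $d$ independent offspring of a matrix of rank $d$ are almost surely linearly independent. Choose $Z_0$ with orthonormal columns and let $Z_t=A(t)Z_0$. Given $Z_t$, the rows of $Z_{t+1}$ are independent offspring of $Z_t$. For $t\ge1$ define

$$
L_t=\mathbb E\ln\det\sum_{i=1}^mz_iz_i^{\mathsf T},
$$

where the $z_i$ are the rows of $Z_t$. We have $L_t\le\mathbb E\ln\det Z_t^{\mathsf T}Z_t\le2\,\mathbb E\ln\|\wedge^dA(t)\|$. By (1), the bound (5) will follow if $L_1$ is finite and

$$
L_{t+1}-L_t\ge-Cm\varepsilon^2/\theta\qquad(t\ge1). \tag{7}
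$$

*Step 1: a rough bound.* Let $x_1,\dots,x_{2r}$ be independent offspring of a fixed matrix $Z$ of rank $d$. Let $W\ge0$ be the least number such that $\sum_ix_ix_i^{\mathsf T}\succeq e^{-W}Z^{\mathsf T}Z$. We claim that

$$
(\mathbb EW^2)^{1/2}\le5D^{2K+1}/\theta . \tag{8}
$$

After a linear change of coordinates, $Z^{\mathsf T}Z$ is the identity. Then $|x_i|\le1$, and the component of an offspring along a unit vector $y$ is $p\cdot Zy$, where $|Zy|=1$.

Divide the $x_i$ into $2M$ groups of size $d$, and put $b=D^K/\theta$. By (c), except with probability $d\xi^{-1/K}$, every vector of a given group is at distance at least $e^{-\xi b}$ from the span of its predecessors in the group. In that case the sum of $x_ix_i^{\mathsf T}$ over the group has determinant at least $e^{-2d\xi b}$ and eigenvalues at most $d$. Its least eigenvalue is therefore at least $e^{-3d\xi b}$. The groups are independent, so the choice $\xi=d^Ku$ gives

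$$
\mathbb P\big(W>3uD^{2K+1}/\theta\big)\le u^{-2M/K}\le u^{-4}\qquad(u\ge1).
$$

This proves (8), and shows that $L_1$ is finite.

*Step 2: replacing one point at a time.* We use Lindeberg's replacement scheme. Fix $t\ge1$ and write $Z=Z_t$. Given $Z$, take independent offspring $x_1,\dots,x_m$. Independently, sample rows $y_1,\dots,y_m$ of $Z$ uniformly without replacement. Put

$$
F_j=\mathbb E\ln\det\Big(\sum_{i\le j}x_ix_i^{\mathsf T}+\sum_{i>j}y_iy_i^{\mathsf T}\Big),
$$

so that $F_0=L_t$ and $F_m=L_{t+1}$. Fix $1\le j\le m$ and define

$$
S=\sum_{i<j}x_ix_i^{\mathsf T}+\sum_{i>j}y_iy_i^{\mathsf T},\qquad
\|x\|^2=x^{\mathsf T}S^{-1}x,\qquad h(x)=\ln(1+\|x\|^2),
$$

$$
\bar h=\frac1D\sum_{i=1}^Dh(z_i),\qquad g=\frac1D\,\#\{i:\|z_i\|\le2\}.
$$

Among the $4r$ vectors that make up $S$, fix $2r$ of the same kind (all $x$'s or all $y$'s), and call them $w_1,\dots,w_{2r}$. They are independent offspring of a matrix $Z'$, which is either $Z_t$ or $Z_{t-1}$. Every row $z$ of $Z'$ satisfies $z^{\mathsf T}(Z'^{\mathsf T}Z')^{-1}z\le1$, so $h\le1+W$ on the convex hull of the rows of $Z'$. This hull contains all rows and all offspring of $Z$. Hence, by (8) and induction, every $F_j$ is finite, and

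$$
(\mathbb E\bar h^2)^{1/2}\le6D^{2K+1}/\theta . \tag{9}
$$

Now $\ln\det(S+xx^{\mathsf T})=\ln\det S+h(x)$. Given $Z$ and the samples in $S$, the index of $y_j$ is uniform on a set of more than $D-m$ indices. Since $h\ge0$, the conditional mean of $h(y_j)$ is at most $D\bar h/(D-m)\le(1+\varepsilon)\bar h$. Therefore

$$
F_j-F_{j-1}\ge\mathbb E\Delta,\qquad\Delta=\mathbb E'h(x)-(1+\varepsilon)\bar h, \tag{10}
$$

where $\mathbb E'$ averages over a new offspring $x$, with $Z$ and $S$ fixed.

*Step 3: the loss caused by the leak.* Write $x=\sum_iq_iz_{\sigma(i)}$, where $\sigma$ is a uniform permutation, and put $I=\sigma(1)$. Then $x=q_1(z_I+\tau y)$, where $\tau=(1-q_1)/q_1$ and $y$ depends only on $\sigma$ and $(q_2,\dots,q_D)/(1-q_1)$. Let $R=\ln^+(\|z_I\|/\|x\|)$, with $R=0$ if $z_I=0$. Otherwise, with $\beta=\|y\|/\|z_I\|$, the triangle inequality gives

$$
R\le\ln\frac1{q_1}+\ln^+\frac1{|1-\beta\tau|}.
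$$

By (a),

$$
\mathbb E'R\le K\theta+K\theta\int_0^2\ln\frac1{|1-u|}\,\frac{du}u=\Big(1+\frac{\pi^2}4\Big)K\theta\le4K\theta . \tag{11}
$$

This calculation is valid for any fixed norm. Since $(h(z_I)-h(x))^+\le2R$ and $\mathbb E'h(z_I)=\bar h$, we obtain

$$
\Delta\ge\mathbb E'\big(h(x)-h(z_I)\big)^+-8K\theta-\varepsilon\bar h . \tag{12}
$$

*Step 4: the gain caused by the leak.* The term $\varepsilon\bar h$ in (12) can be very large. We show that the first term compensates for it:

$$
\Delta\ge-\frac{32K\varepsilon^2}{\theta g^2}\qquad\text{if }\ g^2\ge4K\varepsilon . \tag{13}
$$

Put $\ell=4K\varepsilon/(\theta g^2)$, so that $K\le\ell\le1/\theta$. Let $J=\sigma(2)$ and $J'=\sigma(3)$, and let $x^*$ be the offspring obtained by interchanging these two values of $\sigma$. The pairs $(z_I,x)$ and $(z_I,x^*)$ have the same distribution, and $x-x^*=(q_2-q_3)(z_J-z_{J'})$.

Consider the event on which $|q_2-q_3|\ge e^{-\ell}$, $\|z_I\|\le2$ and $\|z_{J'}\|\le2$. With $\rho=\max(\|x\|,\|x^*\|)$, we have $\|z_J\|\le2e^\ell(1+\rho)$ on this event. Hence $h(z_J)\le\ln(1+\rho^2)+2\ell+\ln9$. Since $h(z_I)\le\ln5$ and $\ln45<4\ell$, it follows that on this event

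$$
\big(h(x)-h(z_I)\big)^++\big(h(x^*)-h(z_I)\big)^+\ge\big(h(z_J)-6\ell\big)^+ .
$$

The right side vanishes unless $\|z_J\|>2$. Given such a $J$, the conditions on $I$ and $J'$ hold with probability

$$
\frac{gD(gD-1)}{(D-1)(D-2)}\ge\frac{g^2}2,
$$

because $gD\ge g^2D\ge8m$. The vector $q$ is independent of $\sigma$, so (b) gives

$$
\mathbb E'\big(h(x)-h(z_I)\big)^+\ge\frac12\cdot\frac{\theta\ell}K\cdot\frac{g^2}2\,(\bar h-6\ell)=\varepsilon\bar h-\frac{24K\varepsilon^2}{\theta g^2}.
$$

Together with (12) and $\theta\le\varepsilon$, this proves (13).

*Step 5: $g$ is rarely small.* We claim that

$$
\mathbb P(g\le u)\le2(28Ku)^{r/2}\qquad(u\ge\theta). \tag{14}
$$

The argument combines the double sample method [14] with a standard bound on leverage scores [15]. Condition on $Z$, so that $w_1,\dots,w_{2r}$ are exchangeable. For a positive definite matrix $B$, put $\|x\|_B^2=x^{\mathsf T}B^{-1}x$, and let $g(B)$ be the fraction of rows with $\|z_i\|_B\le2$. Take

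$$
B=\sum_{i\le r}w_iw_i^{\mathsf T},\qquad B'=\sum_{i\le2r}w_iw_i^{\mathsf T}.
$$

Then $B\preceq B'\preceq S$, so $g(B)\le g(B')\le g$. It suffices to bound the probability of $\mathcal A=\{g(B')\le u\}$. This event is symmetric in the $w_i$, so they remain exchangeable given $\mathcal A$.

Fix $i>r$. As $w$ runs through $w_1,\dots,w_r,w_i$, the $r+1$ nonnegative numbers $w^{\mathsf T}(B+w_iw_i^{\mathsf T})^{-1}w$ sum to $d$. The last of them exceeds $1/2$ exactly when $\|w_i\|_B>1$. By symmetry,

$$
\mathbb P(\|w_i\|_B>1\mid\mathcal A)\le\frac{2d}{r+1}\le\frac14 .
$$

Let $\mathcal B$ be the event that $g(B)\le u$ and that $\|w_i\|_B\le1$ for at least $r/2$ indices $i>r$. Markov's inequality gives $\mathbb P(\mathcal B)\ge\mathbb P(\mathcal A)/2$.

On the other hand, fix the first $r$ samples, and suppose that $g(B)\le u$. If the $w_i$ are sampled rows, each later sample has $\|w_i\|_B\le1$ with probability at most $uD/(D-2r)\le2u$, given its predecessors. If they are offspring, apply (11) to the norm $\|\cdot\|_B$. The same probability is then at most $u+4K\theta/\ln2\le7Ku$. Summing over the choices of $r/2$ indices gives $\mathbb P(\mathcal B)\le2^r(7Ku)^{r/2}$. This proves (14).

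*Step 6: summing the estimates.* Put $u_0=2\sqrt{K\varepsilon}\ge\theta$. Since $r/2\ge4$, (14) implies $\mathbb E[g^{-2};\,g\ge u_0]\le C$. It also implies

$$
\mathbb P(g<u_0)\le2(C_1r/D)^{r/4},
$$

where $C_1$ depends only on $K$. The right side decreases in $r$ for $r\le D/(eC_1)$, and we take $c_0$ so small that $r$ lies in this range. Since $r\ge M$, the probability is at most $2(C_1M/D)^{M/4}\le CD^{-4K-6}$. By (9) and the Cauchy–Schwarz inequality,

$$
\mathbb E[\bar h;\,g<u_0]\le\frac{C}{\theta D^2}\le\frac{C\varepsilon^2}\theta .
$$

Use (13) when $g\ge u_0$ and (12) when $g<u_0$. Since $\theta\le\varepsilon^2/\theta$, we get $\mathbb E\Delta\ge-C\varepsilon^2/\theta$. Summing (10) over $j$ proves (7), and with it Proposition 2. ∎

Our first example is the symmetric Dirichlet distribution with total parameter $\theta$. Here $p_j=G_j/\sum_iG_i$, where the $G_j$ are independent Gamma variables of shape $\alpha=\theta/D$.

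**Proposition 3:** *Let $D\ge2$ and $0<\theta\le1$, and let the rows be symmetric Dirichlet with total parameter $\theta$. Then, with absolute constants,*

$$
\lambda_k\asymp\theta+\frac{k^2}{\theta D^2}\qquad(1\le k\le D/2). \tag{15}
$$

*For every $1\le k\le D-1$, the choice $\theta=k/D$ gives $\Lambda_k\le Ck^2/D$. Consequently, with infima over all row distributions,*

$$
\inf\lambda_k\asymp\frac kD\quad(1\le k\le D/2),\qquad\inf\Lambda_k\asymp\frac{k^2}D\quad(1\le k\le D-1). \tag{16}
$$

For the lower bound, note that $\mathbb E|p|^2-1/D=(1-1/D)/(1+\theta)\le1-\theta/2$. Since $\Gamma(x+s)/\Gamma(x)$ increases with $x$, we also have

$$
\mathbb E\sum_jp_j^s=\frac{\theta+s}{\alpha+s}\cdot\frac{\Gamma(1+\alpha+s)}{\Gamma(1+\alpha)}\cdot\frac{\Gamma(1+\theta)}{\Gamma(1+\theta+s)}\le1+\frac\theta s .
$$

Thus (3) holds, and (4) applies.

Next we check (a)–(c) for $D\ge3$, with $K=100$. Let $q$ be Dirichlet with parameters $(1+\alpha,\alpha,\dots,\alpha)$, with its last $D-1$ coordinates then sorted in decreasing order. Raising the $i$-th parameter of the symmetric distribution by one multiplies its density by $Dp_i$. These factors average to one, so a uniform permutation of $q$ has the distribution of $p$. This is the usual size-biased representation. Put $a=(D-1)\alpha\in[2\theta/3,\theta]$. The variable $u=1-q_1$ has the distribution $\mathrm{Beta}(a,1+\alpha)$ and is independent of $(q_2,\dots,q_D)/u$. The Beta function satisfies $a\le1/\mathrm B(a,1+\alpha)\le a(a+1)$.

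The density of $\ln[u/(1-u)]$ is $u^a(1-u)^{1+\alpha}/\mathrm B(a,1+\alpha)\le2\theta$. With $\psi=\Gamma'/\Gamma$, we have $\mathbb E\ln(1/q_1)=\psi(1+\theta)-\psi(1+\alpha)\le2\theta$. This gives (a).

For $K\le\ell\le1/\theta$, the density of $u$ on $[2e^{-\ell},1/2]$ is at least $a/(2eu)$. Hence $\mathbb P(u\ge2e^{-\ell})\ge a(\ell-\ln4)/(2e)$. A size-biased coordinate of $(q_2,\dots,q_D)/u$ has the distribution $\mathrm{Beta}(1+\alpha,(D-2)\alpha)$, which stochastically dominates the uniform one. So $q_2/u\ge3/4$ with probability at least $1/4$, and in that case $q_2-q_3\ge u/2$. Independence gives (b).

A unit vector $v$ has a coordinate with $|v_j|\ge D^{-1/2}$. If $|p\cdot v|\le\delta^2<1$, then either $\sum_iG_i\ge1/\delta$, or $G_j$ lies in an interval of length $2\delta\sqrt D$ determined by the other $G_i$. The density of $G_j$ is decreasing, so

$$
\mathbb P(|p\cdot v|\le\delta^2)\le\delta+\frac{(2\delta\sqrt D)^\alpha}{\Gamma(1+\alpha)}\le5\delta^\alpha .
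$$

For $\delta^2=e^{-\xi D^K/\theta}$, this equals $5e^{-\xi D^{K-1}/2}\le1/\xi$. This gives (c).

It remains to treat the values of $k$ and $\theta$ that are too large for Proposition 2. We may assume $c_0<1/3$, so that these include the case $D=2$. We show that for all $D\ge2$,

$$
\Lambda_{D-1}=-\mathbb E\ln|\det T_1|\le4D/\theta . \tag{17}
$$

Write $T_1$ as a matrix $G$ of independent $\mathrm{Gamma}(\alpha)$ elements, divided by its row sums. The mean logarithm of a row sum is at most $\ln\theta\le0$, so it suffices to bound $\mathbb E\ln|\det G|$ from below. We may write $G_{ij}=V_{ij}e^{-\eta_{ij}/\alpha}$, where the $V_{ij}$ are $\mathrm{Gamma}(1+\alpha)$, the $\eta_{ij}$ are standard exponential, and all are independent. The density of $V_{ij}$ is at most one, so $\mathbb E\ln|V_{ij}+b|\ge-\ln(2e)$ for every real $b$.

Condition on the $\eta_{ij}$, and choose the permutation $\sigma$ that minimizes $\sum_i\eta_{i\sigma(i)}$. The determinant is affine in $V_{1\sigma(1)}$, and its slope is $\pm e^{-\eta_{1\sigma(1)}/\alpha}$ times the complementary minor. Average over $V_{1\sigma(1)}$, and repeat the argument for the minor. After $D$ steps,

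$$
\mathbb E\ln|\det G|\ge-D\ln(2e)-\frac1\alpha\,\mathbb E\min_\sigma\sum_i\eta_{i\sigma(i)} .
$$

By the random assignment theorem [16], the expected minimum is $\sum_{i=1}^Di^{-2}<\pi^2/6$. This proves (17).

For $k\le D/2$ we now have $\lambda_k\le\Lambda_{D-1}/(D-k)\le8/\theta$. This is the upper bound in (15) if $\theta>c_0/4$ or $k>c_0D/4$, and (6) covers the other cases. For $\theta=k/D$, the bound $\Lambda_k\le Ck^2/D$ follows from (5) if $k\le c_0D$, and from (17) otherwise. Together with Proposition 1, these bounds give (16). ∎

The two terms in (15) have a simple interpretation. A leak of order one occurs about once in $1/\theta$ steps and mixes the states, which costs a rate $\theta$. Two trajectories that follow the dominant elements meet after about $D$ steps. Only the mass that has leaked in the meantime still distinguishes them. For $\theta<1/D$ this mass is about $e^{-1/(\theta D)}$, which costs a rate $1/(\theta D^2)$. The mean square bound misses the second effect. It gives only the order $\theta+1/D$, so by (15) it is too small by a factor of order $1/(\theta D)$ when $\theta<1/D$.

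In Proposition 3 the distribution of the weights $G_j$ changes with $D$. The simulations of [6] normalize independent weights whose distribution is fixed. The least order of $\lambda_1$ can be attained in this way too.

**Proposition 4:** *Fix $\kappa>0$. Let $p_j=X_j/\sum_iX_i$, where the $X_j$ are independent copies of $\exp(U^{-\kappa})$ and $U$ is uniform in $[0,1]$. For all sufficiently large $D$, with constants depending only on $\kappa$,*

$$
\lambda_k\asymp D^{-\kappa}+k^2D^{\kappa-2}\qquad\big(1\le k\le D/(\ln D)^{\kappa+2}\big).
$$

*In particular, $\lambda_1\to0$ exactly when $\kappa<2$, and $\lambda_1\asymp1/D$ when $\kappa=1$.*

By (4) and (6), it is enough to check (3) and (a)–(c) with $\theta=D^{-\kappa}$ and some $K$ depending on $\kappa$. Let $U_1<\dots<U_D$ be the ordered uniform variables. Put $Y_i=U_i^{-\kappa}$ and $q_i=e^{Y_i}/\sum_je^{Y_j}$. We first estimate

$$
N(s)\equiv\mathbb E\sum_{i\ge2}e^{-s(Y_1-Y_i)}=D(D-1)\int_0^1(1-u)^{D-2}\int_u^1e^{-s(u^{-\kappa}-w^{-\kappa})}\,dw\,du .
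$$

For $w\le2u$ we have $u^{-\kappa}-w^{-\kappa}\ge cu^{-\kappa-1}(w-u)$. For $w>2u$ we have $u^{-\kappa}-w^{-\kappa}\ge cu^{-\kappa}$. Therefore

$$
N(s)\le D^2\int_0^1e^{-Du/2}\Big(\frac{Cu^{\kappa+1}}s+e^{-csu^{-\kappa}}\Big)du\le\frac{C\theta}s+D^2\exp\!\big[-c(s/\theta)^{1/(1+\kappa)}\big].
$$

For large $D$, it follows that $N(s)\le C\theta/s$ whenever $\theta(\ln D)^{\kappa+2}\le s\le1$. The number $s=4K\theta D/k$ satisfies the first of these inequalities. Since $\mathbb E\sum_jp_j^s\le1+N(s)$, the second condition in (3) holds. Also $\mathbb E\ln(1/q_1)\le N(1)\le C\theta$.

Given $U_2,\dots,U_D$, the variable $U_1$ is uniform in $(0,U_2)$. The gap $Y_1-Y_2$ therefore has conditional density

$$
\frac1{\kappa Y_2}\Big(1+\frac y{Y_2}\Big)^{-1-1/\kappa}\qquad(y>0). \tag{18}
$$

This is at most $U_2^\kappa/\kappa$, whose mean is at most $C\theta$. The same conditioning fixes $(q_2,\dots,q_D)/(1-q_1)$, and makes $\ln[(1-q_1)/q_1]$ a constant minus the gap. This proves (a).

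The event $\{1\le DU_2\le2,\ DU_3\ge3\}$ has probability at least $c$. On it, $Y_2-Y_3\ge cD^\kappa$, so $q_3+\dots+q_D\le q_2/2$ for large $D$. It follows that $q_1\ge2/5$ and $q_2-q_3\ge e^{-(Y_1-Y_2)}/5$. On the same event, the density (18) is at least $c\theta$ for $y\le1/\theta$. Hence

$$
\mathbb P(q_2-q_3\ge e^{-\ell})\ge c\theta(\ell-\ln5)\qquad(\ln5\le\ell\le1/\theta),
$$

which gives (b). Restricting further to $Y_1-Y_2\le1$ gives $1-\mathbb E|p|^2\ge\mathbb E\,q_1q_2\ge c\theta$. This implies the first condition in (3).

Finally, the density of $X_j$ is at most $1/\kappa$. The argument used for the Gamma weights gives, for $\delta<1/D$,

$$
\mathbb P(|p\cdot v|\le\delta^2)\le D\Big(\ln\frac1{D\delta}\Big)^{-1/\kappa}+\frac{2\delta\sqrt D}\kappa .
$$

Take $\delta^2=e^{-\xi D^K/\theta}$ with $K\ge2\kappa$. For large $D$ we have $\ln(1/(D\delta))\ge\xi D^K/4$, and each term is at most $\xi^{-1/K}/2$ for all $\xi\ge1$. This proves (c). ∎

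To summarize, a product of i.i.d. probability matrices with i.i.d. rows approaches rank one at a rate of at least $1/D$, and this cannot be improved beyond a constant factor. The same is true of the bound $(k+1)/(2D)$ for each mode $k\le D/2$. The growth observed in [6] is real for uniform weights. There $\mathbb E|p|^2-1/D\sim1/(3D)$, so (2) gives $\lambda_1\ge\frac12\ln(3D)-o(1)$, and the main term is about $2.85$ at $D=99$. The number of decay channels alone does not explain this growth, however. By Proposition 4, a fixed weight distribution can produce $\lambda_1\asymp D^\gamma$ for any $\gamma\ge-1$, and by Proposition 1 no smaller power is possible. We have not optimized the constants. Whether $D\inf\lambda_1$ has a limit, and what its value is, remains open.
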